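# Climbing from Intersection-Complete Neural Codes to Representable Oriented Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

A combinatorial neural code is convex if it records the intersection patterns of some open convex sets. Kunin, Lienkaemper, and Rosen conjectured that every convex code lies below a representable oriented matroid in the poset $\mathbf{P}_{\mathbf{Code}}$. Jeffs and Trang proposed to look for such a matroid by climbing covering relations. We prove that a code lies below a generic affine hyperplane arrangement in $\mathbb R^d$ if and only if it has an open convex realization in $\mathbb R^d$ that is *locally intersection-complete*, meaning that intersections of codewords occurring near a common point are codewords. Allowing the dimension to increase, we deduce the conjecture for every code that lacks at most one intersection of its codewords. This includes every code that covers an intersection-complete code. Both bounds are sharp: there is a convex code that lacks exactly two intersections, lies two covering relations above an intersection-complete code, and lies below no representable oriented matroid.

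## 1. Introduction

A *place cell* is a hippocampal neuron that fires when an animal visits a particular region, its *place field* (O'Keefe and Dostrovsky, 1971). Observed place fields are roughly convex. This led Curto et al. (2013) to ask which collections of firing patterns convex regions can produce.

**Definition 1 (Codes and realizations).** A **code** is a family $\mathcal C\subseteq 2^{[n]}$ that contains $\emptyset$. Given sets $\mathcal U=\{U_1,\dots,U_n\}$ in $\mathbb R^d$, the **pattern** of a point $x$ is
$$\operatorname{pat}_{\mathcal U}(x)=\{i\mid x\in U_i\}.$$
The set of all patterns is $\operatorname{code}(\mathcal U)$, and $\mathcal U$ is a **realization** of it. A code is **convex** if it has a realization by open convex sets. It is **polytopal** if it has a realization by open polyhedra, that is, by finite intersections of open half-spaces.

The sets can always be made bounded by intersecting them with a large open cube.

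Jeffs (2020) ordered codes by a minor relation and showed that the convex codes form a down-set in the resulting poset $\mathbf{P}_{\mathbf{Code}}$. Kunin et al. (2023) proved that the polytopal codes are exactly the codes below representable oriented matroids. Their conjecture, in the form recorded by Jeffs and Trang (2025), is the following.

**Conjecture 2.** A code is convex if and only if it lies below the code of a representable oriented matroid in $\mathbf{P}_{\mathbf{Code}}$.

Bukh and Jeffs (2023) proved this for codes with a convex realization in the plane, and explained why their method breaks down in $\mathbb R^3$. Jeffs and Trang (2025) suggested approaching the general case by moving upward in $\mathbf{P}_{\mathbf{Code}}$. They described all covers of a code in terms of its *intersection-completion* $\widehat{\mathcal C}$, the set of all intersections of one or more codewords. They left open when such a climb can reach an oriented matroid. We address this question using two ways of comparing $\mathcal C$ with $\widehat{\mathcal C}$, the first of which is due to Geraci et al. (2026).

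**Definition 3 (Defect).** The **defect** of $\mathcal C$ is $|\widehat{\mathcal C}\setminus\mathcal C|$. A code of defect zero is **intersection-complete**.

**Definition 4 (Locally intersection-complete realizations).** A realization $\mathcal U$ of $\mathcal C$ is **intersection-complete at $x$** if $x$ has a neighborhood such that every intersection of patterns of points in that neighborhood belongs to $\mathcal C$. It is **locally intersection-complete** if this holds at every $x\in\mathbb R^d$.

Suppose a neuron is recorded only when the animal stays inside its place field for a whole time bin. The recorded word is then an intersection of nearby patterns, and Definition 4 asks that short bins create no new codewords. The condition allows curved boundaries, shared boundaries, and arbitrary defect. It fails at the origin for the half-planes $\{t>-x\}$, $\{t>0\}$, $\{t>x\}$, because $12$ and $23$ occur nearby while $2$ is not a codeword.

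Our results are the following.

- A code lies below a generic affine arrangement in $\mathbb R^d$ if and only if it has a locally intersection-complete open convex realization in $\mathbb R^d$. In that case *every* sufficiently dense arrangement in $\mathbb R^d$ lies above it (Theorem 11).
- Conjecture 2 holds for every code of defect at most one, and hence for every cover of an intersection-complete code (Theorems 14 and 19). Here the polytopal realization may use more dimensions than the given one.
- Conjecture 2 fails for a code of defect two that lies two covers above an intersection-complete code (Theorem 19). The example is any sufficiently late member of a sequence of codes that we construct. We do not compute how late.

For simplicial complexes, the passage from convex sets to polytopes is standard. Intersection-complete codes are minors of simplicial complexes (Jeffs, 2020), so they were known to be polytopal in some dimension. The closest precedent for Theorem 11 is the use of *trimming* by Jeffs et al. (2019) and Jeffs (2022). The latter turns an open realization of an intersection-complete code into a closed one of the same dimension. Our Lemma 10 is a polyhedral form of trimming. Codes of generic arrangements were studied by Itskov et al. (2020).

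The sharpness proof also has precedents. Petrunin (2003) observed that polyhedral approximation can impose a stronger curvature condition than the smooth object satisfies. The inequality we use for this purpose is the one behind the incompatibility of orthogonal spin measurements (Busch, 1986); see Aubrun et al. (2021) for general cones. Fixing a configuration by repeated intersections is the classical Möbius net idea, and Goaoc and Padrol (2025) prove a related approximate rigidity theorem for chirotopes.

Section 2 gives the background on $\mathbf{P}_{\mathbf{Code}}$. Section 3 constructs the climb to a generic arrangement, and Section 4 treats the first two covers above an intersection-complete code. Two supporting geometric lemmas are proved in Appendices A and B.

## 2. The Poset of Neural Codes and Codes of Arrangements

We discard neurons that occur in no codeword, which does not change the isomorphism class of a code.

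**Definition 5 (Trunks and minors).** The **trunk** of $\sigma$ in $\mathcal C$ is $\operatorname{Tk}_{\mathcal C}(\sigma)=\{c\in\mathcal C\mid\sigma\subseteq c\}$. Let $\sigma_1,\dots,\sigma_r$ be nonempty sets with nonempty trunks. The map
$$f(c)=\{i\in[r]\mid \sigma_i\subseteq c\}\tag{1}$$
is a **morphism**, and its image $\mathcal D=f(\mathcal C)$ is a **minor** of $\mathcal C$, written $\mathcal D\le\mathcal C$. This relation orders the isomorphism classes of codes and defines $\mathbf{P}_{\mathbf{Code}}$.

This agrees with the usual definition (Jeffs and Trang, 2025, Proposition 9). Formula (1) makes sense for every set $c$ and commutes with intersections, so $f(\widehat{\mathcal C})=\widehat{\mathcal D}$.

**Proposition 6 (Covering criterion).** Let $\mathcal D\le\mathcal C$. Then $\mathcal C$ covers $\mathcal D$ if and only if $|\widehat{\mathcal C}|=|\widehat{\mathcal D}|+1$.

*Proof.* See Jeffs and Trang (2025, proof of Lemma 14 and Appendix A). ∎

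**Definition 7 (Codes of matroids and arrangements).** Linear forms $a_0,\dots,a_m$ on a real vector space define a **representable oriented matroid** $M$. Its code $\mathsf L^+(M)$ is the code of the sets $\{a_k>0\}$.

An **arrangement** $\mathcal H$ in $\mathbb R^d$ is a list of $m\ge d$ open affine half-spaces $H_k=\{a_k>0\}$. Its code is
$$\mathcal A(\mathcal H)=\{\emptyset\}\cup\bigl\{\{0\}\cup\operatorname{pat}_{\mathcal H}(x)\mid x\in\mathbb R^d\bigr\}.$$
Homogenizing $a_0=1,a_1,\dots,a_m$ gives a representable oriented matroid $M_{\mathcal H}$. The arrangement is **generic** if any $d+1$ of these functions are linearly independent, that is, if $M_{\mathcal H}$ is uniform of rank $d+1$.

The next proposition is essentially contained in Kunin et al. (2023).

**Proposition 8.**

(i) $\mathcal A(\mathcal H)\le\mathsf L^+(M_{\mathcal H})$.

(ii) $\mathcal C\le\mathcal A(\mathcal H)$ if and only if $\mathcal C=\{\emptyset\}\cup\operatorname{code}(\{P_1,\dots,P_n\})$, where each $P_i$ is the intersection of a subfamily of $\mathcal H$.

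(iii) If $M$ is representable, every minor of $\mathsf L^+(M)$ is polytopal.

*Proof.* The code $\mathcal A(\mathcal H)$ consists of $\emptyset$ and the trunk of $0$ in $\mathsf L^+(M_{\mathcal H})$. Taking $\sigma_k=\{0,k\}$ in (1) gives (i). For (ii) and (iii), observe that applying (1) to the patterns of a family of sets gives the patterns of the intersections indexed by the $\sigma_i$. ∎

## 3. Climbing to Generic Arrangements in $\mathbf{P}_{\mathbf{Code}}$

Approximating each place field separately by a polytope can destroy relations such as $U_1\cap U_2=U_1\cap U_3$. We therefore approximate all the fields at once from a common supply of half-spaces.

**Definition 9 (Dense arrangements).** Write each half-space as $\{x\mid\nu\cdot x<c\}$ with $|\nu|=1$. An arrangement is **$\delta$-dense** if, for every unit vector $\nu'$ and every $c'\in[-2,1]$, it has a member with $|\nu-\nu'|\le\delta$ and $|c-c'|\le\delta$.

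**Lemma 10.** Let $U_1,\dots,U_n$ be nonempty open convex subsets of the unit ball of $\mathbb R^d$. Let $0<\eta\le1$, and let $\mathcal H$ be $\delta$-dense with $\delta=(\eta/9)^{2^{n+2}}$. There are sets $P_i\subseteq U_i$, each the intersection of a subfamily of $\mathcal H$, with the following property. Whenever $x\notin P_i$, there is a point $y$ such that
$$|y-x|\le2\eta,\qquad y\notin U_i,\qquad y\in U_j\ \text{ for every $j$ with $x\in P_j$}.$$

*Proof.* Let $h_i(\nu)=\sup_{x\in U_i}\nu\cdot x$. On unit vectors, $h_i$ is $1$-Lipschitz and takes values in $[-1,1]$. A point $x$ lies in $U_i$ exactly when $\nu\cdot x<h_i(\nu)$ for every unit vector $\nu$.

Put $\theta_0=\eta$ and $\theta_{k+1}=\eta\theta_k^2/81$. Then $\theta_k=(81/\eta)(\eta/9)^{2^{k+1}}$, so $2\delta\le\theta_{n+1}$. For $H=\{\nu\cdot x<c\}$ in $\mathcal H$, define
$$\varepsilon_i(H)=h_i(\nu)-\eta-c .$$
One of the $n+1$ intervals $(\theta_{k+1},\theta_k]$, $0\le k\le n$, contains none of the $n$ numbers $\varepsilon_i(H)$. Fix such an index $k=k(H)$. We say that $i$ *uses* $H$ if $\varepsilon_i(H)\le\theta_{k+1}$. By the choice of $k$, this is equivalent to $\varepsilon_i(H)\le\theta_k$. Let $P_i$ be the intersection of the half-spaces that $i$ uses.

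First, let $x\in P_j$ and let $\nu'$ be a unit vector. Choose $H$ with parameters within $\delta$ of $(\nu',h_j(\nu')-\eta)$. Then $\varepsilon_j(H)\le2\delta$, so $j$ uses $H$. Hence
$$\nu'\cdot x<h_j(\nu')-\eta+\delta+\delta|x|.$$
Taking $\nu'$ in the direction of $x$ and using $\eta\ge2\delta$ gives $|x|<1$. Therefore
$$\nu'\cdot x<h_j(\nu')-\eta+2\delta\qquad\text{for all }x\in P_j\text{ and }|\nu'|=1.\tag{2}$$
In particular, $P_j\subseteq U_j$.

Now let $x\notin P_i$. If $x\notin U_i$, take $y=x$. Otherwise choose $H=\{\nu\cdot x<c\}$ that is used by $i$ and does not contain $x$, and let $k=k(H)$. Set
$$s=h_i(\nu)-\nu\cdot x,\qquad y=x+s\nu .$$
Then $0<s\le\eta+\theta_{k+1}\le2\eta$ and $|y|\le3$. Since $\nu\cdot y=h_i(\nu)$, we have $y\notin U_i$.

Suppose for contradiction that $x\in P_j$ and $y\notin U_j$. Choose a unit vector $\nu'$ with $\nu'\cdot y\ge h_j(\nu')$. By (2), $s\,\nu'\cdot\nu>\eta-\theta_{k+1}$. It follows that
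$$\nu'\cdot\nu>\frac{\eta-\theta_{k+1}}{\eta+\theta_{k+1}}\ge1-\frac{2\theta_{k+1}}{\eta},\qquad\text{so}\qquad|\nu-\nu'|<\frac{2\theta_k}{9}.$$
Consequently,
$$h_j(\nu)\le\nu'\cdot y+|\nu-\nu'|\le\nu\cdot y+4|\nu-\nu'|\le h_i(\nu)+\tfrac89\theta_k .$$
Thus $\varepsilon_j(H)\le\theta_{k+1}+\frac89\theta_k\le\theta_k$, which means that $j$ uses $H$. This contradicts $x\in P_j\setminus H$. ∎

**Theorem 11.** Let $\mathcal C$ be a code and let $d\ge1$. The following are equivalent:

(i) $\mathcal C$ has a locally intersection-complete realization by open convex sets in $\mathbb R^d$;

(ii) there is $\delta>0$ such that $\mathcal C\le\mathcal A(\mathcal H)$ for every $\delta$-dense arrangement $\mathcal H$ in $\mathbb R^d$;

(iii) $\mathcal C\le\mathcal A(\mathcal H)$ for some generic arrangement $\mathcal H$ in $\mathbb R^d$.

When they hold, $\mathcal C$ lies below a uniform representable oriented matroid of rank $d+1$.

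*Proof.* Assume (i). For each $c\in\mathcal C$, choose a point $p_c$ with pattern $c$. Intersect all the sets with an open ball containing these points, and rescale that ball to the unit ball. The result $\mathcal U$ is again a locally intersection-complete realization of $\mathcal C$. By compactness, we can choose $\eta\in(0,1]$ with two properties:

- for $|x|\le1$, every intersection of patterns of points within $2\eta$ of $x$ is a codeword;
- every point within $2\eta$ of $p_c$ has a pattern containing $c$.

Let $\delta$ be as in Lemma 10, let $\mathcal H$ be $\delta$-dense, and let $\mathcal P=\{P_1,\dots,P_n\}$ be the resulting sets. For a point $x$ and each $i$ with $x\notin P_i$, let $y_i$ be the point supplied by the lemma. Then
$$\operatorname{pat}_{\mathcal P}(x)=\operatorname{pat}_{\mathcal U}(x)\cap\bigcap_{i:\,x\notin P_i}\operatorname{pat}_{\mathcal U}(y_i).$$
This pattern is a codeword if $|x|\le1$, and it is $\emptyset$ otherwise. At $x=p_c$ it equals $c$. Hence $\operatorname{code}(\mathcal P)=\mathcal C$, and Proposition 8 gives (ii).

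A small perturbation of a $(\delta/2)$-dense arrangement is $\delta$-dense and can be chosen generic. Thus (ii) implies (iii).

Assume (iii), and take $P_1,\dots,P_n$ as in Proposition 8. The hyperplanes of $\mathcal H$ through any given point have linearly independent normals. On a small ball around that point, the patterns of $\mathcal H$ therefore form an interval of the Boolean lattice, which is closed under intersection. Since (1) commutes with intersections, the patterns of the $P_i$ on that ball are also closed under intersection. Intersecting the $P_i$ with a large open cube adds only the pattern $\emptyset$, and gives (i).

The last assertion follows from (iii) and Proposition 8(i). ∎

**Corollary 12.** A code satisfying the conditions of Theorem 11 has realizations in $\mathbb R^d$ by open polytopes and by closed polytopes. This applies to every intersection-complete code with an open convex realization in $\mathbb R^d$.

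*Proof.* The open realization was constructed above. By the local description of a generic arrangement, its closed half-spaces have the same set of patterns as its open half-spaces. Using closed half-spaces and a closed cube gives the closed realization. Finally, every realization of an intersection-complete code is locally intersection-complete. ∎

**Remark 13.** The destination of the climb depends only on $n$, $d$, and $\eta$. It can be chosen with $m=O_d(\delta^{-d})$ half-spaces, and by Proposition 6 it is reached after at most $2^m$ covers.

## 4. The First Two Covers above an Intersection-Complete Code

Codes of defect one need not be convex, as $\{\emptyset,12,13\}$ shows. When they are convex, a given realization need not be locally intersection-complete, as the three half-planes in Section 1 show. We repair the realization by adding coordinates.

**Theorem 14.** Suppose that $\mathcal C$ has defect at most one and has an open convex realization in $\mathbb R^d$. Then it has a locally intersection-complete open convex realization in dimension less than $d+|\mathcal C|$. In particular, it lies below a uniform representable oriented matroid.

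*Proof.* The case of defect zero is immediate, so let $\widehat{\mathcal C}\setminus\mathcal C=\{\mu\}$. Let $\mathcal U$ be the given realization, and put $\mathcal B=\mathcal C\setminus\operatorname{Tk}_{\mathcal C}(\mu)$. In $\mathbb R^d\times\mathbb R^{\mathcal B}$, define the open convex sets
$$U_i'=\{(x,y)\mid x\in U_i,\ \ y_b<1\text{ for all }b\in\mathcal B\text{ with }i\notin b\}.$$
The pattern of $(x,y)$ is
$$\operatorname{pat}_{\mathcal U}(x)\cap\bigcap_{b:\,y_b\ge1}b .$$
It belongs to $\widehat{\mathcal C}$. It is either $\operatorname{pat}_{\mathcal U}(x)$ or a subset of some $b\in\mathcal B$, so it is not $\mu$. Hence it belongs to $\mathcal C$.

For each $c\in\mathcal C$, choose $p_c\in\mathbb R^d$ with pattern $c$. For a number $L\ge1$, put $q_c=(p_c,0)$ if $c\notin\mathcal B$, and $q_b=(p_b,Le_b)$ if $b\in\mathcal B$. Each $q_c$ has pattern $c$. Let $Q$ be the convex hull of these points. We claim that, for large $L$, the new realization is intersection-complete at every point $(x,y)=\sum_c\lambda_cq_c$ of $Q$.

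**Case 1:** Some $y_b>1$. All nearby patterns are contained in $b$, so no intersection of them equals $\mu$.

**Case 2:** All $y_b\le1$. Then $\sum_{b\in\mathcal B}\lambda_b\le|\mathcal B|/L$. The compact set $\operatorname{conv}\{p_c\mid c\notin\mathcal B\}$ lies in the open set $\bigcap_{i\in\mu}U_i$. Thus $x$ also lies in this open set once $L$ is large, with a bound independent of $(x,y)$. Since $\mu\notin\mathcal C$, the codeword $c=\operatorname{pat}_{\mathcal U}(x)$ properly contains $\mu$. Every pattern near $(x,y)$ either contains $c$ or is contained in a member of $\mathcal B$. The same is true of any intersection of such patterns, so no such intersection equals $\mu$.

This proves the claim. The points at which a realization is intersection-complete form an open set. Choose an open convex neighborhood of $Q$ whose closure lies in this set, and intersect every $U_i'$ with it. The result is a locally intersection-complete realization of $\mathcal C$, and Theorem 11 applies. ∎

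We next show that the argument cannot accommodate a second missing intersection. In our example, one missing word fixes a six-dimensional slice of every realization, which neutralizes extra coordinates. The other forces five boundaries in that slice to share a curved surface.

**Definition 15 (Five sets sharing a surface).** Use coordinates $(u,p,t)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$. Let $\epsilon_1,\dots,\epsilon_4$ be $(1,0),(0,1),(-1,0),(0,-1)$, with the indices $1,\dots,4$ read cyclically. Put
$$s(u)=(u_1^2-u_2^2,\ 2u_1u_2),\qquad f_k(u,p)=|u|^2+\epsilon_k\cdot(p-s(u)).$$
Define
$$W_0=\{t>|u|^2\},\qquad W_k=\{t>\max(f_k,f_{k+1})\}\quad(1\le k\le4).$$

These sets are convex, because the quadratic parts of $f_1,\dots,f_4$ are $2u_2^2$, $(u_1-u_2)^2$, $2u_1^2$, and $(u_1+u_2)^2$. The identity $f_1+f_3=f_2+f_4=2|u|^2$ gives
$$
\begin{gathered}
W_j\cap W_k\subseteq W_0\quad(1\le j<k\le4),\\
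W_1\cap W_3=W_2\cap W_4,\qquad W_0\subseteq W_1\cup W_2\cup W_3\cup W_4 .
\end{gathered}\tag{R}
$$
Lemma 20 (Appendix A) shows that polyhedra satisfying (R) cannot approximate these sets near the origin. To force such an approximation, we build the following objects in $\mathbb R^6$.

**The frame.** Let $e_0=0$, let $\Delta=\operatorname{conv}\{e_0,e_1,\dots,e_6\}$, and let $r_i=e_i/2$ for $1\le i\le6$. The projective map $\pi(w)=w/(1+\sum_i w_i)$ sends the nonnegative orthant into $\Delta$. Put
$$O_0=\pi\bigl((0,\tfrac34)^6\bigr),\qquad O_1=\pi\bigl((\tfrac34,1)^6\bigr),\qquad z^*=(\tfrac1{12},\dots,\tfrac1{12}).$$
Both sets are open and convex, with $z^*\in O_0$ and $\frac53z^*\in O_1$.

The sphere through $e_0,\dots,e_6$ has center $o=6z^*$. For each $i\ge1$, choose a set $B_i$ of six points on this sphere and on the hyperplane $x_i=\frac12$. We require $\operatorname{conv}B_i$ to be a $5$-simplex that avoids $o$ and has $r_i$ in its relative interior. For example, take the point where the ray from $o$ through $r_i$ meets the sphere, together with a regular $4$-simplex inscribed in the section by the perpendicular bisector of $o$ and $r_i$.

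The bipyramid $\Pi_i=\operatorname{conv}(B_i\cup\{e_0,e_i\})$ avoids $z^*$, because the ray from $0$ through $z^*$ meets $x_i=\frac12$ at $o$. Fix a closed ball $Z\subseteq O_0$ centered at $z^*$ and disjoint from every $\Pi_i$.

**The tiles.** Let $A=\operatorname{conv}\bigcup_i\Pi_i$. Its vertices are the $e_i$ and the points of the $B_i$, since all of these lie on a sphere. Choose a simplex $\Theta$ with $A$ in its interior. The *tiles* are $A$, the facets of $\Theta$, and the sets
$$\Theta\cap\{z^*+\lambda(x-z^*)\mid x\in F,\ \lambda\ge1\},\qquad F\text{ a facet of }A .$$
They are compact and convex, their union is $\Theta$, and only $A$ meets $Z$. A vertex $v$ of $A$ is an extreme point of every tile that contains it. A family of tiles with intersection $\{v\}$ must include $A$, because the other tiles containing $v$ share a segment beyond $v$.

**The cones.** Fix an affine isomorphism $\iota:\mathbb R^5\to\{\sum_i x_i=\frac12\}$ with $\iota(0)=z^*$. For an open ball $N$ around $0\in\mathbb R^5$ and a number $0<\beta<\frac12$, put
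$$K_k=\{\lambda\,\iota(w)\mid\lambda>0,\ w\in N\cap W_k\},\qquad Y=\Bigl\{\bigl|\textstyle\sum_i x_i-\frac12\bigr|<\beta\Bigr\}.$$
Choose $N$ and $\beta$ so small that $\frac53\iota(N)\subseteq O_1$ and the closure of $Y\cap\mathbb R_{>0}\,\iota(N)$ lies in the interior of $Z$. The open convex cones $K_0,\dots,K_4$ satisfy (R). Fix a point $b$ common to all five.

**The test sets.** Let $G_1,G_2,\dots$ list the interiors of all full-dimensional rational polytopes disjoint from $Z$.

For each $m$, write $S'$ for the open $\rho_m$-neighborhood of a set $S$. By compactness, we can choose $\rho_m\in(0,1/m)$ such that:

- $T'\cap Z=\varnothing$ for every tile $T\ne A$;
- for every nonempty family of tiles, $\bigcap T'$ lies within $1/m$ of $\bigcap T$, and is empty if $\bigcap T$ is empty;
- if $\bigcap T=\{0\}$, then $\bigcap T'\subseteq K_k-b/m$ for all $k$.

**Definition 16 (The codes $\mathcal C_m$).** Let $\mathcal D_m$ be the code of the sets in Table 1. Put
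$$\mu_1=\{\mathsf X\},\qquad\mu_2=\{\mathsf X,\mathsf A,\mathsf Y,\mathsf V\},\qquad\mathcal C_m=\widehat{\mathcal D}_m\setminus\{\mu_1,\mu_2\}.$$

| Neuron | Open convex set |
|---|---|
| $\mathsf X$ | $\Theta'$ |
| $\mathsf T$, one for each tile $T$ (written $\mathsf A$ when $T=A$) | $T'$ |
| $\mathsf G_j$, for $1\le j\le m$ | $G_j\cap A'$ |
| $\mathsf Y$ | $Y\cap A'$ |
| $\mathsf K_k$, for $1\le k\le4$ | $(K_k-b/m)\cap A'$ |
| $\mathsf V$ | $(K_0-b/m)\cap Y$ |

*Table 1: The sets defining $\mathcal D_m$.*

From now on, $m$ is large enough that $A'$ lies in the interior of $\Theta$, the set of $\mathsf V$ lies in $Z$, and $\iota(N)-b/m\subseteq Y\cap Z$.

**Lemma 17.** The code $\mathcal C_m$ has defect two and has an open convex realization in $\mathbb R^7$. It covers a code that in turn covers an intersection-complete code.

*Proof.* Every other set in Table 1 is a proper subset of $\Theta'$, and the sets $T'$ cover $\Theta'$. Thus $\mu_1$ is the intersection of the nonempty codewords of $\mathcal D_m$, and $\mu_1\notin\mathcal D_m$.

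A codeword of $\mathcal D_m$ containing $\mathsf V$ consists of $\mu_2$ and some of the $\mathsf K_k$. By (R), at least one $\mathsf K_k$ is present. No $\mathsf K_k$ is present in all such codewords, since $N\cap W_0\not\subseteq W_k$. Thus $\mu_2\in\widehat{\mathcal D}_m\setminus\mathcal D_m$. It follows that $\mathcal D_m\subseteq\mathcal C_m\subseteq\widehat{\mathcal D}_m$ and that $\mathcal C_m$ has defect two.

Cruz et al. (2019, Theorem 1.3) proved that adding subsets of codewords to an open convex code preserves open convexity and raises the required dimension by at most one. This gives the realization in $\mathbb R^7$.

Let $\mathcal E$ be obtained from $\mathcal C_m$ by deleting $\mathsf X$. On $\widehat{\mathcal C}_m$, this deletion identifies $\mu_1$ with $\emptyset$ and identifies nothing else. By Proposition 6, $\mathcal C_m$ covers $\mathcal E$. The only word in $\widehat{\mathcal E}\setminus\mathcal E$ is $\{\mathsf A,\mathsf Y,\mathsf V\}$. The pattern of the point $z^*-b/m$ shows that $\{\mathsf A,\mathsf Y\}\in\mathcal E$.

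Let $f$ be the morphism that keeps every neuron of $\mathcal E$ except $\mathsf V$, and replaces $\mathsf V$ by four neurons given by the trunks of $\{\mathsf V,\mathsf K_k\}$. On $\widehat{\mathcal E}$, it identifies $\{\mathsf A,\mathsf Y,\mathsf V\}$ with $\{\mathsf A,\mathsf Y\}$. It identifies nothing else, since every other word containing $\mathsf V$ contains some $\mathsf K_k$. Hence $f(\mathcal E)=f(\widehat{\mathcal E})$ is intersection-complete and has $|\widehat{\mathcal E}|-1$ words. By Proposition 6, $\mathcal E$ covers it. ∎

**Lemma 18.** For all sufficiently large $m$, the code $\mathcal C_m$ is not polytopal.

*Proof.* Suppose that, for infinitely many $m$, the code $\mathcal C_m$ is realized by open polyhedra $X^m,T^m,G_j^m,Y^m,K_k^m,V^m$, in any dimension. We consider only these $m$, and "eventually" means for all large ones.

Call a statement $S_1\cap\dots\cap S_r\subseteq S$ a *containment*, where $r\ge1$ and $S$ may be $\varnothing$. If some words obey a containment, so does their intersection. Therefore every containment among the sets of Table 1 also holds among the polyhedra. Since $\mu_1$ and $\mu_2$ are missing, we also have
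$$X^m\subseteq\bigcup_TT^m,\qquad V^m\subseteq\bigcup_{k=1}^4K_k^m.\tag{3}$$
All these relations survive taking preimages.

**Step 1: finding the vertices of $A$ in one slice.** Send each vertex of $\Theta$ to a point whose pattern in the polyhedra equals the pattern of that vertex in Table 1. Extend this to an affine map on $\mathbb R^6$, and replace the polyhedra by their preimages. By convexity, $\Theta\subseteq X^m$, and $F\subseteq F^m$ for each facet $F$ of $\Theta$.

For $z\in\Theta$, let $\Phi(z)$ be the intersection of the tiles $T$ with $z\in T^m$. There is at least one such tile by (3), and $\Phi(z)\ne\varnothing$ by the choice of $\rho_m$. We claim that for each vertex $v$ of $A$ there is a point $v^m\in\Theta$ with $\Phi(v^m)=\{v\}$.

Suppose not. Triangulate $\Theta$ so finely that each simplex lies in some $T^m$. Send each vertex $z$ of the triangulation to a point of $\Phi(z)\setminus\{v\}$, and extend linearly to a map $\psi:\Theta\to\Theta$. A simplex in $T^m$ is mapped into $T\setminus\{v\}$, because this set is convex. So $\psi$ misses $v$. But $\psi$ maps each facet of $\Theta$ into itself, so it has degree one on the boundary and is surjective. This proves the claim. The last condition on $\rho_m$ also gives $e_0^m\in K_k^m$ for $1\le k\le4$.

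**Step 2: fixing the frame.** Let $S$ be a nonempty compact convex set disjoint from $Z$. We say that a sequence $(z^m)$ is *confined to $S$* if, for every $j$ with $S\subseteq G_j$, eventually $z^m\in G_j^m$. By Step 1 and the choice of $\rho_m$, the sequence $(v^m)$ is confined to $\{v\}$. There are two rules.

(a) Suppose that $(z_l^m)$ is confined to $\{q_l\}$ for $1\le l\le r$, and that $S=\operatorname{conv}\{q_1,\dots,q_r\}$ misses $Z$. Then every sequence $z^m\in\operatorname{conv}\{z_1^m,\dots,z_r^m\}$ is confined to $S$.

(b) If a sequence is confined to each of $S_1,\dots,S_r$, then $\bigcap_l S_l\ne\varnothing$ and the sequence is confined to $\bigcap_l S_l$.

Rule (a) follows from the convexity of $G_j^m$. For (b), suppose $\bigcap_l S_l\subseteq G$, where $G$ is a test set or is empty. By compactness, there are test sets $G_{j_l}\supseteq S_l$ with $\bigcap_l G_{j_l}\subseteq G$. This containment eventually passes to the polyhedra.

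Fix $i\ge1$. The eight points $v^m$, for $v\in B_i\cup\{e_0,e_i\}$, lie in $\mathbb R^6$ and so have a Radon partition. Pass to a subsequence on which the partition is constant. Let $r_i^m$ be a point common to the two hulls. By (a) and (b), the corresponding hulls inside $\Pi_i$ meet, and $(r_i^m)$ is confined to their intersection.

The only Radon partition of the vertices of $\Pi_i$ separates $\{e_0,e_i\}$ from $B_i$, and those two hulls meet in $r_i$. Hence $r_i^m$ lies on the segment $[e_0^m,e_i^m]$ and is confined to $\{r_i\}$. Disjoint test sets around $e_0,r_i,e_i$ show that it is eventually not an endpoint. We may therefore write
$$r_i^m=\frac{e_0^m+\lambda_ie_i^m}{1+\lambda_i},\qquad\lambda_i>0,$$
where $\lambda_i$ depends on $m$. Do this for every $i$, and set $\lambda_0=1$. In barycentric coordinates on $\Delta$, define
$$\varphi_m(x_0,\dots,x_6)=\frac{\sum_i\lambda_ix_ie_i^m}{\sum_i\lambda_ix_i}.$$
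Then $\varphi_m(e_i)=e_i^m$ and $\varphi_m(r_i)=r_i^m$. Replace all sets by their preimages under $\varphi_m$. Each is now the intersection of $\Delta$ with an open polyhedron, rules (a) and (b) still hold, and $0\in K_k^m$.

Call $q\in\Delta\setminus Z$ *pinned* if the constant sequence $q$ is confined to $\{q\}$. The points $e_i$ and $r_i$ are pinned. By (a) and (b), so is every constructible point in the sense of Definition 21 (Appendix B). By Lemma 22, the pinned points are dense in $O_1$.

**Step 3: recovering the cones.** Let $1\le k\le4$ and let $q$ be pinned. A small test set around $q$ shows that eventually $q\in K_k^m$ if $q\in K_k$, and eventually $q\notin K_k^m$ if $q\notin\overline{K_k}$. Every point of $O_1\cap K_k$ is in the convex hull of finitely many pinned points of that set, so it is eventually in $K_k^m$.

Let $w\in N\cap W_k$. Then $\iota(w)$ lies between $0$ and $\frac53\iota(w)\in O_1\cap K_k$. Thus eventually $\iota(w)\in K_k^m$.

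Let $w\in N\setminus\overline{W_k}$. A segment from $w$ to a point of $N\cap W_k$ crosses $\partial W_k$ at some $w'\in N$. Choose a linear form $\ell$ that is positive on $K_k$ and vanishes at $\iota(w')$. Then $\ell(\iota(w))<0$. Consider the open set
$$\{\lambda\,\iota(w)+(1-\lambda)x\mid0<\lambda<1,\ x\in O_1\cap K_k\}.$$
It meets $O_1\cap\{\ell<0\}$: first take $\lambda$ small, and then take $x$ close to $\frac53\iota(w')$. It therefore contains a pinned point $q\notin\overline{K_k}$. Eventually $q\notin K_k^m$, while the corresponding $x$ is in $K_k^m$. By convexity, eventually $\iota(w)\notin K_k^m$.

Finally, the $r_i$ are pinned points of $Y$. Hence eventually
$$\iota(N)\subseteq\operatorname{conv}\{r_1,\dots,r_6\}\subseteq Y^m .$$
Together with the containments and (3), this shows that $\iota^{-1}(V^m),\iota^{-1}(K_1^m),\dots,\iota^{-1}(K_4^m)$ satisfy (R) inside $N$. They agree there with open polyhedra, and we have shown that the last four converge on $N$ to $W_1,\dots,W_4$. This contradicts Lemma 20. ∎

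We can now say exactly how far above the intersection-complete codes Conjecture 2 remains true.

**Theorem 19.** For an integer $k\ge0$, the following are equivalent:

(i) Conjecture 2 holds for every code of defect at most $k$;

(ii) Conjecture 2 holds for every code that is at most $k$ covers above an intersection-complete code;

(iii) $k\le1$.

*Proof.* Suppose that $\mathcal C$ is $j$ covers above an intersection-complete code $\mathcal D$. By Proposition 6,
$$|\widehat{\mathcal C}|=|\mathcal D|+j\le|\mathcal C|+j .$$
So $\mathcal C$ has defect at most $j$, and (i) implies (ii).

For large $m$, Lemma 17 shows that $\mathcal C_m$ is convex and is two covers above an intersection-complete code. By Lemma 18 and Proposition 8(iii), it lies below no representable oriented matroid. Thus (ii) implies (iii).

Theorem 14 and Proposition 8(iii) show that (iii) implies (i). ∎

## Appendix A. A surface that polyhedra cannot share

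We use the notation of Definition 15. The boundaries of all five sets contain the surface $u\mapsto(u,s(u),|u|^2)$. We will show that (R) forces approximating polyhedra to share a nearby surface, and that the creases of this surface obey an inequality which the limit violates.

Sets $P^m$ **converge to $W$ on $N$** if each point of $N\cap W$ is eventually in $P^m$, and each point of $N\setminus\overline W$ is eventually outside $P^m$.

We need two classical facts. First, suppose finite convex functions $g^m$ converge pointwise to a finite function $g$ on an open convex set. Then they converge uniformly on compact subsets. Moreover, if $x_m\to x$ in that set, the subgradients of $g^m$ at $x_m$ approach $\partial g(x)$ (Rockafellar, 1970, Theorems 10.8 and 24.5). Second, Lebesgue's covering theorem states that if finitely many closed sets cover a square and none meets two opposite sides, then three of them share a point.

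**Lemma 20.** Let $N$ be an open neighborhood of $0\in\mathbb R^5$. There is no sequence of tuples $(P_0^m,\dots,P_4^m)$ of open polyhedra that satisfy (R) inside $N$ and such that $P_k^m$ converges to $W_k$ on $N$ for $1\le k\le4$.

*Proof.* Suppose such a sequence exists. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm.

**Step 1: $P_0^m$ converges to $W_0$ near the origin.** Let $(u,p,t)\in W_0$ be near the origin, and put $\rho=2\|p-s(u)\|$. This point is in the convex hull of the four points
$$(u,\ s(u)+\rho\epsilon_k,\ t)\in W_{k+1}\cap W_{k+2}.$$
By (R), it is eventually in $P_0^m$.

Suppose instead that $t<|u|^2$, and put $t'=|u|^2+\frac12(|u|^2-t)$. The point $(u,2s(u)-p,t')$ is in $W_0$, so it is eventually in $P_0^m$. Its midpoint with $(u,p,t)$ lies outside $\overline{W_1}\cup\dots\cup\overline{W_4}$. By (R), this midpoint is eventually outside $P_0^m$, and hence so is $(u,p,t)$. We shrink $N$ so that all five sequences converge on $N$.

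**Step 2: passing to functions.** Let $F_0=|u|^2$ and $F_k=\max(f_k,f_{k+1})$. Choose $R>0$ and an open ball $D$ around $0\in\mathbb R^4$ such that $\overline D\times[-R,R]\subseteq N$ and all $|F_k|<R/2$ on $\overline D$.

By convexity, each compact subset of $N\cap W_k$ is eventually contained in $P_k^m$. Thus eventually $P_k^m$ contains $\overline D\times\{R\}$ and misses $(0,0,-R)$. Inside $D\times[-R,R]$, it then has the form $\{t>g_k(u,p)\}$, where $g_k$ is a maximum of finitely many affine functions. Here and below, we suppress $m$ and take it large. The functions $g_k$ converge pointwise to $F_k$ on $D$.

Choose a closed square $\Omega$ around $0\in\mathbb R^2$ and a square $Q=[-r,r]^2$ such that $\Omega\times Q\subseteq D$ and $\|s(u)\|\le r/2$ on $\Omega$. Put $h_k=g_k-g_0$ for $1\le k\le4$. On $\Omega\times Q$, the relations (R) become
$$\max(h_j,h_k)\ge0\ \ (j\ne k),\qquad\max(h_1,h_3)=\max(h_2,h_4),\qquad\min_kh_k\le0.\tag{4}$$

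The $p$-component of a subgradient of $F_k$ lies on the segment $[\epsilon_k,\epsilon_{k+1}]$ if $k\ge1$, and is zero if $k=0$. By compactness and the convergence of subgradients, there are positive numbers $\kappa=\kappa_m\to0$ such that
$$
\begin{aligned}
h_k(u,p+v)-h_k(u,p)&\le\max(\epsilon_k\cdot v,\ \epsilon_{k+1}\cdot v)+\kappa\|v\|,\\
|g_0(u,p+v)-g_0(u,p)|&\le\kappa\|v\|
\end{aligned}\tag{5}
$$
for all $u\in\Omega$ and all $p,p+v\in Q$.

**Step 3: the shared surface.** Fix $u\in\Omega$ and omit it from the arguments. All estimates in this step are uniform in $u$.

By (4), the four closed sets $\{h_k\le0\}$ cover $Q$. By uniform convergence, the $k$th set misses the sides $\epsilon_k\cdot p=r$ and $\epsilon_{k+1}\cdot p=r$. Lebesgue's theorem gives a point $p$ in three of them. These three include an opposite pair, so by (4) all four $h_k(p)\le0$. Every such point is within $o(1)$ of $s(u)$, because $\max_kh_k$ converges uniformly to $\|p-s(u)\|$.

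In fact all four values are zero. Suppose $h_j(p)<0$, and take $k\ne j$. By (5), a small move in the direction $-\epsilon_k-\epsilon_{k+1}$ makes both $h_j$ and $h_k$ negative, contrary to (4).

Now let $p$ be a common zero, and let $v$ satisfy $0<\lambda=\|v\|\le r/8$. Choose $k$ with $\epsilon_k\cdot v=\lambda$, and put
$$q=p+3\kappa\lambda\,\epsilon_k-2\lambda\,\epsilon_{k+1}\in Q .$$
By (5), $h_{k+1}(q)\le-3\kappa\lambda+2\kappa\lambda<0$. Hence $h_k(q)\ge0$ by (4). The vector $q-(p+v)$ has $\epsilon_k$-component $-(1-3\kappa)\lambda$, and its $\epsilon_{k+1}$-component lies in $[-3\lambda,-\lambda]$. Applying (5) again gives
$$h_k(p+v)\ge(1-6\kappa)\lambda .$$
Since all common zeros are within $o(1)$ of $s(u)$, this shows that the common zero is unique. Using the second line of (5) and $1/\sqrt2>2/3$, we also obtain
$$\max_{1\le k\le4}g_k(p+v)\ \ge\ g_0(p)+(1-7\kappa)\|v\|\ \ge\ g_0(p)+\tfrac23|v|.\tag{6}$$
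This holds for $v=0$ as well.

Write $p(u)$ for the common zero, and put $t(u)=g_0(u,p(u))$. The graph of $\gamma=(p,t)$ is the set
$$\{(u,p,t)\in\Omega\times Q\times\mathbb R\mid g_0=\dots=g_4=t\},$$
which is a finite union of compact polytopes. Therefore $\gamma$ is continuous, and it is affine on the triangles of some triangulation of $\Omega$. As $m\to\infty$, it converges uniformly to $(s(u),|u|^2)$.

**Step 4: the creases.** Let $u$ be in the relative interior of an interior edge of the triangulation, and let $a$ be a unit normal to that edge. Let $(v,\tau)\in\mathbb R^2\times\mathbb R$ be the jump of $\partial_a\gamma$ across the edge. For small $\lambda>0$,
$$\gamma(u+\lambda a)+\gamma(u-\lambda a)-2\gamma(u)=\lambda(v,\tau).$$
Each $g_k$ is convex, and its graph contains the graph of $\gamma$. Hence
$$g_k\bigl(u,\ p(u)+\tfrac\lambda2v\bigr)\le t(u)+\tfrac\lambda2\tau\qquad\text{for all }k .$$
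Comparing this with (6) gives $\tau\ge\frac23|v|$.

On the interior of $\Omega$, consider the distribution
$$L\gamma=\tfrac32(\partial_1^2+\partial_2^2)\,t-(\partial_1^2-\partial_2^2)\,p_1-2\,\partial_1\partial_2\,p_2 .$$
For a continuous piecewise affine function $\phi$, integration by parts shows that $\partial_i\partial_j\phi$ is a measure on the edges. Its density with respect to length is $a_ia_j$ times the jump of $\partial_a\phi$. Since $|s(a)|=1$, the density of $L\gamma$ on each edge is
$$\tfrac32\tau-v\cdot s(a)\ \ge\ \tfrac32\tau-|v|\ \ge\ 0 .$$
Thus $L\gamma$ is a nonnegative distribution. This property passes to uniform limits. However, direct differentiation gives
$$L\bigl(s(u),|u|^2\bigr)=6-4-4=-2,$$
a contradiction. ∎

## Appendix B. Constructible points of the simplex

We use the objects $\Delta$, $e_i$, $r_i$, $\pi$, $O_0$, and $O_1$ of Section 4.

**Definition 21 (Constructible points).** The **constructible points** form the smallest subset of $\Delta$ that contains $e_0,\dots,e_6,r_1,\dots,r_6$ and is closed under the following rule. Suppose that $\{q\}=S_1\cap\dots\cap S_r$, where each $S_l$ is the convex hull of finitely many constructible points and is disjoint from $O_0$. Then $q$ is constructible.

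**Lemma 22.** The constructible points are dense in $O_1$.

*Proof.* We work in the orthant, identifying $w$ with $\pi(w)$. The origin and the unit vectors are then constructible, and segments correspond to segments. The convex hull of $\pi(w)$ and $\{e_j\mid j\in J\}$ corresponds to $w+\operatorname{cone}\{e_j\mid j\in J\}$, together with its points at infinity. None of the intersections below contains a point at infinity.

Consider the plane of the coordinates $i$ and $i+1$, with indices read cyclically in $\{1,\dots,6\}$. This plane misses $(0,\frac34)^6$. In it we may use segments between constructible points, and rays going up or to the right from constructible points. Rays from $(1,0)$ and $(0,1)$ give $(1,1)$. The diagonals of the unit square then give $(\frac12,\frac12)$.

Put $y_k=1-2^{-k}$ for $k\ge1$. If $(\frac12,y_k)$ is constructible, then crossing two rays gives $(1,y_k)$. The segment from $(0,1)$ to $(1,y_k)$ meets the upward ray from $(\frac12,\frac12)$ at $(\frac12,y_{k+1})$. By induction, every $(\frac12,y_k)$ is constructible.

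Call $c\in[\frac12,1]$ *good* if $(c,y)$ is constructible for some $y<1$. Both $\frac12$ and $1$ are good. If $c$ is good, then crossing rays gives $(c,1)$, and also $(c,y_k)$ for all large $k$. Two distinct good values $c,c'$ therefore give the corners of a rectangle, whose diagonals show that $(c+c')/2$ is good. Hence every dyadic $c\in[\frac12,1]$ is good.

The segment from $(c,1)$ to $(1,0)$ meets the rightward ray from $(\frac12,\frac12)$ at $(\frac{c+1}2,\frac12)$. Thus $(c,\frac12)$ is constructible for every dyadic $c\in[\frac34,1]$.

Finally, let $w\in(\frac34,1)^6$ have dyadic coordinates. Then
$$\{w\}=\bigcap_{i=1}^6\Bigl(w_ie_i+\tfrac12e_{i+1}+\operatorname{cone}\{e_j\mid j\ne i\}\Bigr).$$
Each set on the right has a constructible apex and misses $(0,\frac34)^6$. So $w$ is constructible, and such points are dense in $(\frac34,1)^6$. ∎
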